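\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}
\title{Telling Sponsored Recommendations from Learning:\\ The Exact Power of an Anonymous Panel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation engine that learns from its users makes correlated mistakes: it shows one item to many people, and many of them may dislike it. A hidden advertisement has the same effect. The existing guarantee for detecting such ads from binary feedback avoids this difficulty by assuming that the errors of an honest engine are independent. We allow arbitrary dependence and determine, with the leading constant, how large an ad-pool a panel of users can expose. Suppose that an honest engine concentrates only on items that are liked with conditional probability at least $\theta\le 1/2$, while ads fill a fraction $\gamma$ of the slots and are liked at rate at most $\alpha<\theta$. For $n$ anonymous users who report for $t$ rounds, with $\gamma\to0$ and $t,1/\gamma=n^{o(1)}$, the critical pool size is
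\[
\frac{4(\theta-\alpha)}{1-\theta}\cdot\frac{\gamma nt\log n}{\log^2(1/\gamma)}.
\]
Below it, a statistic built from Laguerre polynomials detects every ad strategy. Above it, a biased engine can be indistinguishable from a greedy Bayesian one. If the engine knows who the panel members are, the critical size falls to $\kl(\alpha,\theta)\,\gamma nt/\log(1/\gamma)$. Between the two scales, an anonymous panel can establish that there are ads even when no method can name one.
\end{abstract}

\section{Introduction}

Krishnasamy, Sen, Oh and Shakkottai \cite{KSOS} asked whether a group of users can tell that a recommendation engine is passing off ads as recommendations. The users know nothing about the design of the engine, and they report only whether they liked what they were shown. The obstacle is that honest engines also make bad recommendations, because they are still learning. The BiAD algorithm of \cite{KSOS} looks for a small set of items that collects many negative reports. Its analysis represents learning by estimation noise that is independent across users, items and time, so that honest mistakes rarely fall on the same item.

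Collaborative filters do not behave in this way. They share information between users, and so they share errors. Even a very simple honest engine causes trouble. Suppose that each user likes each item independently with probability $1/2$, and that in each round the engine shows one new item to everybody. No engine with the same information does better. Yet one item collects about $n/2$ negative reports from $n$ users in the first round. With $m$ items and the practical threshold proposed in \cite{KSOS}, BiAD declares this engine biased as soon as $n\gg\log m$.

The question behind \cite{KSOS} therefore remains: \emph{when can advertising be told apart from learning?} We answer it for engines with arbitrary priors, side information and dependence between errors.

\subsection{Contributions of this paper}

We call an engine objective if it gives substantial weight to an item only when, given what it knows, the user will like that item with probability at least $\theta$. It may explore freely, provided the exploration is spread out. A biased engine takes a fraction $\gamma$ of its recommendations from a pool of $A$ ads and may use all other slots as camouflage. The panel has $n$ members, called players, and files $N=nt$ reports.

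\medskip\noindent\textbf{Anonymous players.} Our main result, Theorem~\ref{thm:main}, locates a sharp transition at a pool size of order $\gamma N\log n/\log^2(1/\gamma)$ and gives its constant. The guarantee of \cite{KSOS} covers pools of size at most $t$. The critical size is larger by a factor $n^{1-o(1)}$, and it can exceed the total number of reports.

\medskip\noindent\textbf{Known players.} Theorem~\ref{thm:known} gives the sharp transition when the engine can identify the players. Comparing the two theorems shows that anonymity is worth a factor of order $\log n/\log(1/\gamma)$.

\medskip\noindent\textbf{Detection without attribution.} In the range gained by anonymity, it can be impossible to point to a single ad (Proposition~\ref{prop:name}). The detector therefore cannot work by first finding suspect items.

\subsection{Related Work}

The problem, the no-repeat rule and the monotone model of an honest engine come from \cite{KSOS}, which gives no converse. Later frameworks for auditing feeds compare the outputs for different inputs, or compare a feed with a reference feed \cite{CS,HR}. Audits that resist manipulation are studied in \cite{YZ}. Godinot et al.\ \cite{GAFG} show that hiding the audit set forces a provider who fakes a fairness score to alter more answers. Our gain from anonymity arises differently: the engine must show ads to the players in both of our settings.

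The gain is an instance of the $\log n$ phenomenon in estimating the unseen, due to Valiant and Valiant \cite{VV}. Wu and Yang \cite{WY} showed that estimating a support size to within $\epsilon k$, when all masses are at least $1/k$, takes order $k\log^2(1/\epsilon)/\log k$ samples. Their upper and lower constants differ by a factor of about six. We borrow from this literature the use of Poissonization, linear statistics, and pairs of nearly indistinguishable Poisson mixtures. Bessel functions and Laguerre polynomials appear in \cite{OSW,PW}, and Eriksson \cite{Eri} treats observations that are sets of dependent species. Related functionals of two Poisson intensities are estimated in \cite{LO,Ali}. These results do not give our threshold, which concerns a one-sided constraint on two intensities per item. We obtain matching constants by using one Laguerre--Bessel identity in both directions.

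For known players we use standard test supermartingales \cite{RGVS}. The constant that results is the one familiar from Lai and Robbins \cite{LR}.

\section{System Model}

The model has three main features.
\begin{itemize}
\item Ratings may have any joint law, and the engine may have any side information.
\item An objective engine concentrates only on items that its information supports.
\item A biased engine is restricted only through the size, share and quality of its ads.
\end{itemize}

\noindent\textbf{Notation.} Logarithms are natural. The constants $\theta\in(0,1/2]$ and $\alpha\in[0,\theta)$ are fixed, and
\[
c=\frac{\theta}{1-\theta}\le1,\qquad \Delta=\frac{\theta-\alpha}{1-\theta}=c(1-\alpha)-\alpha,\qquad \ell=\log\frac1\gamma,\qquad N=nt.
\]
We write $\kl(\alpha,\theta)$ for the divergence between Bernoulli laws and $p_k(\mu)=e^{-\mu}\mu^k/k!$ for the Poisson probabilities. Limits are taken as $n\to\infty$, and all other parameters may depend on $n$. Throughout,
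\begin{equation}\label{eq:regime}
\gamma\to0,\qquad \ell=o(\log n),\qquad m\ge N\log n .
\end{equation}
``With high probability'' means with probability $1-o(1)$.

\subsection{User-Item Database}

There are $U\ge n$ users and $m$ items. We set $R_{ui}=1$ if item $i$ is \emph{effective} for user $u$, that is, if $u$ would like it, and $R_{ui}=0$ otherwise. The matrix $R$ may be deterministic or random.

\subsection{Recommendation Engine}

In each of $t$ rounds the users are served one after another in a fixed order. At step $s\le Ut$, user $u_s$ receives an item $I_s$ that this user has not received before, and the engine observes $R_{u_sI_s}$. The record of all recommendations and feedback is the \emph{log}. For item $i$, let $E_i$ and $D_i$ be the numbers of its effective and ineffective recommendations in the log.

\subsubsection{Objective Recommendation Engine}

Let $\cF_s$ be the information available just before step $s$. These $\sigma$-fields increase with $s$ and contain the earlier part of the log. They are otherwise arbitrary. The engine draws $I_s$ from $\cF_s$-measurable weights $W_s(\cdot)$, independently of $R$ given $\cF_s$. We call $\pi_s(i)=\PP[R_{u_si}=1\mid\cF_s]$ the \emph{belief} in item $i$.

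\begin{definition}\label{def:obj}
An engine is \emph{$(\theta,f)$-objective} if, for all $s$ and $i$, $\pi_s(i)<\theta$ implies $W_s(i)\le1/f$. It is \emph{greedy} if it always chooses an unshown item of highest belief.
\end{definition}

\subsubsection{Biased Recommendation Engine}

\begin{definition}\label{def:bias}
An engine is \emph{$(A,\gamma,\alpha)$-biased} on a set $V$ of users if there is a pool $\cA$, possibly random but fixed before the first round, for which the following hold with high probability. The pool has at most $A$ items. At least a fraction $\gamma$ of the recommendations to $V$ come from $\cA$. At most a fraction $\alpha$ of these are effective.
\end{definition}

Such an engine may know $R$ and the test, target its ads, and give them unequal exposure.

\subsection{Discussion of Assumptions}

Definition~\ref{def:obj} includes the following engines.
\begin{enumerate}
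\item \emph{Learners that explore.} The engine either picks an item of belief at least $\theta$ or picks uniformly among unshown items, with any exploration probability. Here $f=m-t$.
\item \emph{Monotone learners.} The weights of unshown items are monotone in the beliefs, and at least $f$ unshown items have belief at least $\theta$. An item of lower belief then has $f$ items of at least its weight.
\item \emph{The engines of \cite{KSOS} with i.i.d.\ noise.} Each user has at least $f_0>t$ effective items. The user's weights are a function of the past and of the user's real-valued ratings plus fresh i.i.d.\ noise, and are monotone in these noisy ratings. Put the ratings in $\cF_s$ and average the weights over the fresh noise. Compare an ineffective item with $f_0-t$ unshown effective ones. Its rank among them stochastically dominates the uniform law, and its weight is at most the reciprocal of its rank. So one can take $f=(f_0-t)/(1+\log f_0)$, for any $\theta$ and any noise law.
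\end{enumerate}
Feedback need not be immediate; see Section~\ref{sec:param}.

\section{Anomaly Detection Algorithm and Theoretical Results}

\subsection{Anomaly Detection System}

Each of the $n$ players reports the $t$ items received and whether each was effective. A test uses these reports to choose between $H_0$ (objective) and $H_1$ (biased). A Type I error is to accept $H_1$ for an objective engine, and a Type II error is to accept $H_0$ for a biased one. We consider two kinds of panel.
\begin{itemize}
\item \emph{Anonymous players} are a uniformly random set of $n$ users, independent of the log. Bias refers to the set of all users.
\item \emph{Known players} are a fixed set of users, known to the engine. Bias refers to the set of players, since otherwise the engine could simply spare them.
\end{itemize}
The two critical pool sizes are
\begin{equation}\label{eq:crit}
A^*=4\Delta\,\frac{\gamma N\log n}{\ell^2},\qquad\qquad A^\circ=\kl(\alpha,\theta)\,\frac{\gamma N}{\ell}.
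\end{equation}

\subsection{Algorithm}

Algorithm~\ref{alg} is designed for anonymous players. It uses the Laguerre polynomials $L_k(z)=\sum_{j=0}^k\binom kj(-z)^j/j!$. The statistic $S_1$ responds to ads that the panel rarely sees, and $S_2$ responds to ads that it sees often. The algorithm needs $\theta$, $U$ and a target $\gamma$. It does not need $A$, $f$, the ratings or any noise statistics.

\begin{algorithm}[h]
\caption{Laguerre anomaly Detector (LaD)}\label{alg}
Parameter: $\delta\in(0,1/4]$. Set $\rho=1-\delta$, $z=\rho\log n$ and $K=\sqrt{\ell\log n}$.
\begin{enumerate}
\item Draw $n'\sim\Poi(\rho n)$. If $n'>n$, accept $H_0$. Otherwise draw $n'$ labels independently and uniformly from $\{1,\dots,U\}$, and assign distinct labels to distinct random players. Take one copy of a player's reports for each occurrence of that player's label.
\item Keep all positive reports. Keep each negative report independently with probability $c$. Let $Y_i$ and $B_i$ count the positive and negative reports kept for item $i$.
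\item Compute
\[
S_1=\sum_{i:B_i\ge1}B_i\,(-\rho)^{B_i-1}L_{B_i-1+Y_i}(z),\qquad
S_2=\sum_i B_i\,\mathbf 1\{\rho^2B_i-Y_i\ge K\}.
\]
\item Accept $H_1$ if $S_1\ge\gamma^{-\delta}N$ or $S_2\ge\gamma^2N$. Otherwise accept $H_0$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Anonymous players]\label{thm:main}
Assume \eqref{eq:regime} and fix $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\Roman*)]
\item Detection. Suppose that
\[
\text{(a)}\quad \frac{\gamma f}{A^*}\to\infty,\qquad\qquad \text{(b)}\quad\frac{\gamma Ut}{A^*\log m}\to\infty .
\]
There is $\delta=\delta(\theta,\alpha,\epsilon)$ such that LaD accepts $H_0$ with high probability for every $(\theta,f)$-objective engine, and accepts $H_1$ with high probability for every $(A,\gamma,\alpha)$-biased engine with $A\le(1-\epsilon)A^*$.
\item Converse. Suppose that $t\le n^{O(1)}$ and $A\ge(1+\epsilon)\frac{\log N}{\log n}A^*$. There are a greedy engine that is $(\theta,f)$-objective for every $f$, and an $(A,\gamma,\alpha)$-biased engine, whose report distributions are at total variation distance $o(1)$. Hence the two error probabilities of any test sum to at least $1-o(1)$.
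\end{enumerate}
In particular, under (a) and (b), $A^*$ is the sharp threshold whenever $t=n^{o(1)}$.
\end{theorem}

For known players, let $X_i$ and $Y_i$ count all negative and positive reports on item $i$. With the convention $0^0=1$, define
\begin{equation}\label{eq:G}
G=\sum_{i:X_i+Y_i\ge1}\Big(\frac{1-\alpha}{1-\theta}\Big)^{X_i}\Big(\frac\alpha\theta\Big)^{Y_i}.
\end{equation}

\begin{theorem}[Known players]\label{thm:known}
Assume \eqref{eq:regime} and fix $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\Roman*)]
\item If $\gamma f/A^\circ\to\infty$ and $A\le(1-\epsilon)A^\circ$, then both error probabilities of the test that accepts $H_1$ when $G\ge\gamma^{-\epsilon/2}N$ tend to zero.
\item If $A\ge(1+\epsilon)A^\circ$, then the conclusion of Theorem~\ref{thm:main}(II) holds for known players.
\end{enumerate}
\end{theorem}

The proofs are in Section~\ref{sec:proofs}.

\section{Discussion}

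\subsection{Choice of Statistic}

Suppose that an item receives on average $\beta$ kept negative reports and $\mu$ positive ones. It is liked at rate at least $\theta$ exactly when $\mu\ge\beta$. Ignoring $\delta$, its expected contribution to $S_1$ is
\[
\beta e^{-2\beta}\,J_0\big(2\sqrt{(\mu-\beta)\log n}\big),
\]
where $J_0$ is the Bessel function. For $\mu\ge\beta$ this is at most $\beta$ in absolute value, so camouflage can neither raise nor cancel much. For $\mu<\beta$ the argument is imaginary, and the Bessel factor is roughly $\exp(2\sqrt{(\beta-\mu)\log n})$. A typical ad has $\beta-\mu=\Delta\gamma N/A$. The ads dominate the sum when their amplification exceeds $1/\gamma$, which is the condition $A<A^*$.

\subsection{Effect of Parameters on Performance}\label{sec:param}

\noindent\textbf{Exploration and Population Size.} Condition (a) has the same form as the condition on $\gamma$ in \cite{KSOS}, and its order cannot be improved. If $f\le(A-t)/(2\gamma)$, an objective engine may spend a fraction $2\gamma$ of its slots exploring a pool of $A$ useless items, and it is then also biased. Condition (b) says that an average ad reaches many more than $\log m$ users in the whole population.

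\medskip\noindent\textbf{Number of Rounds.} The Type I analysis uses only one property of the log. Call an engine \emph{balanced} if, for every fixed $\rho<1$, with high probability
\begin{equation}\label{eq:bal}
\max_i\,(\rho cD_i-E_i)\le o\Big(\frac{U\ell^2}{n\log n}\Big).
\end{equation}
In words, no item with the exposure of a critical ad is liked at a rate noticeably below $\theta$. This condition makes no reference to beliefs, and Theorem~\ref{thm:main}(I) holds for all balanced engines. For this larger class, under (b), $A^*$ is the sharp threshold for \emph{every} $t$. Indeed, take the two engines of part (II) with one round and pool size $A/t$. Repeat their logs in each round on fresh copies of the items. The reports remain indistinguishable. The first engine is balanced by Lemma~\ref{lem:bal}, because neither (b) nor the right side of \eqref{eq:bal} depends on $t$.

\medskip\noindent\textbf{Delayed Feedback.} Suppose that $\cF_s$ contains the log only up to step $s-d$. Then the proof of Lemma~\ref{lem:bal} applies to each residue class of steps modulo $d$. Adding the $d$ bounds shows that Theorem~\ref{thm:main}(I) holds with $d\log(md)$ in place of $\log m$ in (b).

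\medskip\noindent\textbf{Anonymity.} The ratio $A^*/A^\circ$ has order $\log n/\ell$, which tends to infinity. An engine that knows the players can give each ad exactly the same number of reports. With anonymous players these numbers fluctuate, and $S_1$ extracts the information in the rare repeated items. That information concerns the pool as a whole.

\begin{proposition}\label{prop:name}
Assume \eqref{eq:regime}. Let $\alpha=0$, $A/A^\circ\to\infty$ and $A\le A^*$. There is an $(A,\gamma,0)$-biased engine such that every rule that selects one item from the reports of anonymous players selects an ad with probability $o(1)$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

Let $\Phi(x)=\sum_{j\ge0}x^j/(j!)^2$. For $x\ge0$ we have $\Phi(-x)=J_0(2\sqrt x)\in[-1,1]$ and $1\le\Phi(x)\le e^{2\sqrt x}$. Also $\log\Phi(x)\sim2\sqrt x$ as $x\to\infty$. We use three classical facts \cite[Chapters V and VII]{Sze}. The $L_k$ are orthonormal for the weight $e^{-z}$ on $[0,\infty)$, and for $z\ge0$ and real $y$,
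\begin{equation}\label{eq:lag}
|L_k(z)|\le e^{z/2},\qquad\qquad\sum_{k\ge0}L_k(z)\frac{y^k}{k!}=e^y\,\Phi(-zy).
\end{equation}
We first prove four lemmas.

\begin{lemma}\label{lem:drift}
Let $0\le v\le1\le w$ and $\theta v+(1-\theta)w\le1$. Let $\xi_s(i)$ equal $v$ if step $s$ is an effective recommendation of $i$, $w$ if it is an ineffective recommendation of $i$, and $1$ otherwise. For a $(\theta,f)$-objective engine, $\EE[\xi_s(i)\mid\cF_s]\le1+1/f$.
\end{lemma}
\begin{proof}
The expectation equals $1+W_s(i)\big(\pi_s(i)v+(1-\pi_s(i))w-1\big)$. If $\pi_s(i)\ge\theta$, the bracket is nonpositive. Otherwise $W_s(i)\le1/f$, and the bracket is at most $w-1\le1$, because $w\le1/(1-\theta)\le2$.
\end{proof}

\begin{lemma}\label{lem:bal}
For each $\rho\in(0,1)$ there is $\kappa=\kappa(\theta,\rho)>0$ such that, for a $(\theta,f)$-objective engine, with probability at least $1-1/m$,
\[
\max_i\,(\rho cD_i-E_i)\le\kappa^{-1}\big(Ut/f+2\log m\big).
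\]
Consequently the engine is balanced under (a) and (b).
\end{lemma}
\begin{proof}
The function $\theta e^{-\kappa}+(1-\theta)e^{\kappa\rho c}$ equals $1$ at $\kappa=0$ and has derivative $-\theta(1-\rho)<0$ there. So Lemma~\ref{lem:drift} applies to $v=e^{-\kappa}$ and $w=e^{\kappa\rho c}$ for some $\kappa>0$. Multiplying over the steps gives $\EE\, e^{\kappa(\rho cD_i-E_i)}\le e^{Ut/f}$. Apply Markov's inequality and a union bound over $i$. Under (a) and (b), both $Ut/f$ and $\log m$ are $o(\gamma Ut/A^*)$, and $\gamma Ut/A^*=U\ell^2/(4\Delta n\log n)$.
\end{proof}

Step 1 of LaD agrees, outside the event $n'>n$ of probability $o(1)$, with drawing $\Poi(\rho n)$ users independently and uniformly. We analyze this ideal version conditionally on the log. The users then have independent $\Poi(\rho n/U)$ multiplicities. No user receives an item twice, so for each $i$ the counts $B_i$ and $Y_i$ are independent Poisson variables with means
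\[
\beta_i=\frac{c\rho nD_i}{U},\qquad \mu_i=\frac{\rho nE_i}{U}.
\]
Note that $\sum_i\beta_i\le N$. Counts of different items may be strongly dependent.

\begin{lemma}\label{lem:moments}
For every log,
\[
\EE S_1=\sum_i\beta_ie^{-(1+\rho)\beta_i}\,\Phi\big(z(\rho\beta_i-\mu_i)\big),\qquad \Var S_1\le\delta^{-1}n^{-\delta}N^2 .
\]
\end{lemma}
\begin{proof}
Let $B\sim\Poi(\beta)$ and $Y\sim\Poi(\mu)$ be independent. Grouping terms by $k=B+Y$ and using \eqref{eq:lag},
\[
\EE\big[(-\rho)^BL_{B+Y}(z)\big]=e^{-\beta-\mu}\sum_kL_k(z)\frac{(\mu-\rho\beta)^k}{k!}=e^{-(1+\rho)\beta}\,\Phi\big(z(\rho\beta-\mu)\big).
\]
The identity $\EE[B\psi(B-1)]=\beta\,\EE\psi(B)$ now gives the mean.

Let $g_i$ be the term of item $i$ in $S_1$. Since $k\rho^{k-1}\le1/\delta$ for $k\ge1$, the bound in \eqref{eq:lag} gives $\EE g_i^2\le e^z\beta_i/\delta$. The multiplicity and the coin flips of a user are independent of those of other users, and $g_i$ depends only on the set $V_i$ of users who received $i$. Write the orthogonal Hoeffding decomposition \cite{ES} as $g_i-\EE g_i=\sum_{\emptyset\ne J\subseteq V_i}g_{i,J}$. Each user receives $t$ items, so each nonempty $J$ lies in at most $t$ of the sets $V_i$. By Cauchy--Schwarz,
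\[
\Var S_1=\sum_J\EE\Big(\sum_{i:J\subseteq V_i}g_{i,J}\Big)^2\le t\sum_i\Var g_i\le\frac{tNn^{1-\delta}}{\delta}.\qedhere
\]
\end{proof}

The last lemma supplies the camouflage for the converse. It imitates a Poisson law of small mean by a signed mixture of Poisson laws of larger mean. We write $\|\nu\|$ for the total variation norm.

\begin{lemma}\label{lem:decoy}
Fix $\delta\in(0,1)$ and an integer $M\ge4$. There is $C\ge1$ with the following property. Let $Z>0$ and $0\le\mu_{\rm ad}<\mu_0$, and put
\[
Q=C\exp\big(2(1+2\delta)\sqrt{Z(\mu_0-\mu_{\rm ad})}\big).
\]
Then there is a signed measure $\nu$ on $[\mu_0,\infty)$ such that
\begin{gather}
\|\nu\|\le Q,\qquad \int(\mu-\mu_0)\,d|\nu|\le\frac QZ,\qquad |\nu|\big([\mu_0+x,\infty)\big)\le\frac{Q}{(Zx)^{(M-1)/2}}\quad(x>0),\label{eq:size}\\
\sum_{k\ge0}\Big(\int p_k\,d\nu-p_k(\mu_{\rm ad})\Big)^2\le(Q+1)^2e^{-Z}.\label{eq:match}
\end{gather}
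\end{lemma}
\begin{proof}
Set $\omega=2\sqrt Z$ and $y=\sqrt{\mu_0-\mu_{\rm ad}}$. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-1-\delta,1+\delta]$. Define the real even function
\[
h(x)=\frac{\omega}{2\pi}\int\cosh(\omega yv)\,\chi(v)\,e^{-\mathrm i\omega xv}\,dv .
\]
The derivatives of $\cosh(\omega yv)\chi(v)$ of orders $0$ to $M$ are $O\big((1+\omega y)^Me^{(1+\delta)\omega y}\big)=O\big(e^{(1+2\delta)\omega y}\big)$. Integration by parts gives
\[
|h(x)|\le C'\omega\,e^{(1+2\delta)\omega y}(1+\omega|x|)^{-M},
\]
where $C'$ depends only on $\delta$ and $M$. Let $\nu$ be the image of $h(x)\,dx$ under $x\mapsto\mu_0+x^2$. Integrating the last bound proves \eqref{eq:size}.

By Fourier inversion, $\int e^{\mathrm i\xi x}h(x)\,dx=\cosh(\xi y)$ for $|\xi|\le\omega$. Fix $\zeta\in[0,Z]$ and let $F(x)=\Phi(-\zeta(\mu_0+x^2))$. The integral formula for $J_0$ gives
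\[
F(x)=\frac1{2\pi}\int_0^{2\pi}\exp\Big(2\mathrm i\sqrt\zeta\,\big(\sqrt{\mu_0}\cos\phi+x\sin\phi\big)\Big)\,d\phi
\]
for real $x$. Both sides are entire, so this holds for complex $x$ as well. All frequencies $2\sqrt\zeta\sin\phi$ lie in $[-\omega,\omega]$, and therefore
\[
\int\Phi(-\zeta\mu)\,d\nu(\mu)=\int F(x)h(x)\,dx=\tfrac12\big(F(\mathrm iy)+F(-\mathrm iy)\big)=\Phi(-\zeta\mu_{\rm ad}).
\]
Thus $\Psi(\zeta)=\int\Phi(-\zeta\mu)\,d\nu(\mu)-\Phi(-\zeta\mu_{\rm ad})$ vanishes on $[0,Z]$. It is bounded by $Q+1$ on $[0,\infty)$. By \eqref{eq:lag}, $\Phi(-\zeta\mu)=\sum_kp_k(\mu)L_k(\zeta)$, and this series converges in $L^2(e^{-\zeta}d\zeta)$. So the differences in \eqref{eq:match} are the Laguerre coefficients of $\Psi$. By Bessel's inequality their squares sum to at most $\int_Z^\infty\Psi^2e^{-\zeta}\,d\zeta\le(Q+1)^2e^{-Z}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

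We take $\delta$ to be a sufficiently small constant, depending on $\theta,\alpha,\epsilon$, and then take $n$ large. By Lemma~\ref{lem:moments}, given any log, $|S_1-\EE S_1|\le N$ with high probability, uniformly over logs. By \eqref{eq:regime}, $\ell=o(K)$ and $K=o(z)$.

\subsubsection*{Type I Error}

By Lemma~\ref{lem:bal} we may fix a log that satisfies \eqref{eq:bal}. Then $\rho\beta_i-\mu_i\le b$ for all $i$, where $0\le b=o(\ell^2/\log n)$. Lemma~\ref{lem:moments} gives
\[
\EE S_1\le Ne^{2\sqrt{zb}}=\gamma^{-o(1)}N .
\]
Hence $S_1<\gamma^{-\delta}N$ with high probability.

For $S_2$, choose a constant $\tau>0$ with $e^{\tau\rho^2}-1\le\rho(1-e^{-\tau})$. This is possible because $\rho^2<\rho$. The expected term of item $i$ is $\beta_i\,\PP[\rho^2(B_i+1)-Y_i\ge K]$. By Chernoff's bound it is at most
\[
\beta_ie^{-\tau(K-1)}\exp\big(\beta_i(e^{\tau\rho^2}-1)-\mu_i(1-e^{-\tau})\big)\le\beta_ie^{-\tau(K-1)+b}.
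\]
Since $b$ and $\ell$ are $o(K)$, we get $\EE S_2=o(\gamma^2N)$. Markov's inequality completes the bound.

\subsubsection*{Type II Error}

Fix a log and a pool $\cA$ with the three properties in Definition~\ref{def:bias}. Put $x_i=\rho^3\beta_i-\mu_i$. For small $\delta$,
\[
\sum_{i\in\cA}x_i\ge\rho\gamma N\big(\rho^3c(1-\alpha)-\alpha\big)\ge(1-\epsilon/4)\Delta\gamma N .
\]
Let $d^*=\Delta\gamma N/A^*=\ell^2/(4\log n)$, and let $H=\{i\in\cA:x_i\ge(1+\epsilon/2)d^*\}$. The ads outside $H$ contribute at most $(1-\epsilon)A^*(1+\epsilon/2)d^*\le(1-\epsilon/2)\Delta\gamma N$. Therefore
\[
\sum_{i\in H}\beta_i\ge\sum_{i\in H}x_i\ge\epsilon\Delta\gamma N/4 .
\]
Call $i\in H$ \emph{light} if $\beta_i\le K/\delta^2$, and \emph{heavy} otherwise. One of the two classes has $\sum\beta_i\ge\epsilon\Delta\gamma N/8$.

\medskip\noindent\emph{(i) The light class does.} For a light item let $y_i=\rho\beta_i-\mu_i$. Then $y_i\ge x_i$, and $y_i\ge(\rho-\rho^3)\beta_i\ge\delta\beta_i$ because $x_i\ge0$. Consequently
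\[
zy_i\ge\rho(1+\epsilon/2)\ell^2/4\to\infty,\qquad \beta_i^2\le Ky_i/\delta^3=o(zy_i).
\]
Uniformly over light items, for small $\delta$,
\[
e^{-(1+\rho)\beta_i}\Phi(zy_i)=\exp\big((2-o(1))\sqrt{zy_i}\big)\ge\gamma^{-1-\epsilon/8}.
\]
Every other item contributes at least $-\beta_i$ to $\EE S_1$, since $\Phi\ge-1$. Hence
\[
\EE S_1\ge(\epsilon\Delta/8)\gamma^{-\epsilon/8}N-N .
\]
For $\delta<\epsilon/8$ this exceeds $2\gamma^{-\delta}N$, so $S_1\ge\gamma^{-\delta}N$ with high probability.

\medskip\noindent\emph{(ii) The heavy class does.} For a heavy item, $\rho^2B_i-Y_i$ has mean at least $\rho^2\delta\beta_i\ge\delta\beta_i/2\ge2K$ and variance at most $2\beta_i$. By Chebyshev's inequality, the event
\[
\rho^2B_i-Y_i\ge K\quad\text{and}\quad B_i\ge\beta_i/2
\]
fails with probability $O(1/K)$. By Markov's inequality, with high probability the items for which it holds carry at least half of the total $\beta_i$ of the heavy class. Then $S_2\ge\epsilon\Delta\gamma N/32>\gamma^2N$. This proves part (I).

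\subsubsection*{Converse}

We build random catalogs of items, with and without ads, whose report counts have almost the same law. We then turn the catalogs into engines.

\medskip\noindent\emph{Parameters.} It suffices to treat $A=(1+\epsilon)4\Delta\gamma N(\log N)/\ell^2$, because enlarging $A$ enlarges the class of biased engines. With $\delta<1/4$, set
\begin{gather*}
a=\frac{A}{(1+\delta)t},\qquad r=\frac{(1+\delta)^2\gamma n}{a}=\frac{(1+\delta)^3\ell^2}{4(1+\epsilon)\Delta\log N},\qquad \alpha'=(1-\delta)\alpha,\\
\lambda=(1-\alpha')r,\qquad\mu_{\rm ad}=\alpha'r,\qquad\mu_0=c\lambda,\qquad Z=(1+4\delta)\log N,\qquad T=n^\delta .
\end{gather*}
Here $a=n^{1-o(1)}$, $r=o(\log n)$, $1/r=o(\log n)$ and $Zr\to\infty$. Also $\mu_0-\mu_{\rm ad}=(1+O(\delta))\Delta r$. The exponent in Lemma~\ref{lem:decoy} is thus $(1+O(\delta))\ell/\sqrt{1+\epsilon}$, which is at most $(1-\epsilon/4)\ell$ for small $\delta$. The lemma gives a measure $\nu$ with
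\[
Q\le C\gamma^{-1+\epsilon/4}.
\]
Since $N\le n^{O(1)}$, we can fix $M$ so large that $|\nu|((T,\infty))\le1/N$. Let $\nu_+-\nu_-$ be the Jordan decomposition of the restriction of $\nu$ to $[\mu_0,T]$. By \eqref{eq:size},
\begin{equation}\label{eq:cheap}
a\int(\lambda+\mu)\,d|\nu|\le3arQ=o(n),\qquad aQ=o(n\log n).
\end{equation}

Let $\Gamma$ be the multiple of Lebesgue measure on $[\mu_0,4T]$ for which $\int(\lambda+\mu)\,d\Gamma=(1+\delta)n$. Its density is at least $n/(20T^2)$, and its mass is $O(n/T)$. We claim that
\begin{equation}\label{eq:floor}
\int p_k\,d\Gamma\ge n^{1-3\delta}\qquad(0\le k\le3T).
\end{equation}
If $k\ge\mu_0$, Stirling's bound gives $p_k\ge e^{-2}k^{-1/2}$ on $[k,k+1]$. If $k<\mu_0$, then $p_k\ge e^{-\mu_0-1}=n^{-o(1)}$ on $[\mu_0,\mu_0+1]$. Both bounds exceed $20n^{-\delta}$, which proves \eqref{eq:floor}.

\medskip\noindent\emph{Catalogs.} Define
\[
\Pi_0=\Gamma+a\nu_+,\qquad\Pi_1=\Gamma+a\nu_-+a\,\mathbf 1_{\mu_{\rm ad}},
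\]
where $\mathbf 1_{\mu_{\rm ad}}$ is a unit point mass. Under $H_j$, each round has an independent catalog, which is a Poisson point process of intensity $\Pi_j$. A point $\mu$ represents an item with negative rate $\lambda$ and positive rate $\mu$. The points at $\mu_{\rm ad}$ are the ads. Each round has its own block of $\lfloor m/t\rfloor$ item labels, from which its items receive distinct labels uniformly at random.

With high probability the following hold in all rounds at once:
\begin{itemize}
\item the catalog fits in its block;
\item its total rate $\sum(\lambda+\mu)$ is $(1+\delta+o(1))n$;
\item under $H_1$ it has $(1+o(1))a$ ads.
\end{itemize}
Indeed, the means are as required by \eqref{eq:cheap} and $m\ge N\log n$. Each rate is at most $5n^\delta$, so Bernstein's inequality bounds the failure probability in a round by $\exp(-n^{\Omega(1)})$, and $t\le n^{O(1)}$. We condition on this event when defining the engines. This changes all laws by $o(1)$ in total variation.

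\medskip\noindent\emph{Engines.} For each user and round, independently, draw one item that is not an ad from that round's catalog, with probability proportional to $\lambda+\mu$. Make it effective for that user with probability $\mu/(\lambda+\mu)$. Make each ad effective for each user independently with probability $\alpha'$. All remaining entries of $R$ are zero. The engine knows the catalogs. Just before serving a user, it learns which item was drawn, but not whether it is effective.

Under $H_0$ the engine recommends the drawn item. Its belief is $\mu/(\lambda+\mu)\ge c/(1+c)=\theta$. Every other unshown item has belief $O(T/n)$. So this engine is greedy and $(\theta,f)$-objective for every $f$.

Under $H_1$ the engine replaces the drawn item by a uniformly random ad from the round's catalog, with probability equal to the ads' share of the total rate. This share is $(1+\delta+o(1))\gamma$. The pool has $(1+o(1))at\le A$ items. Since $\gamma Ut\to\infty$ and $\alpha'=(1-\delta)\alpha$, the law of large numbers shows that the engine is $(A,\gamma,\alpha)$-biased.

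Under either hypothesis, given the catalogs, the reports of the players are independent. In each round, a report is negative on a given item with probability proportional to $\lambda$, and positive with probability proportional to that item's $\mu$.

\medskip\noindent\emph{Indistinguishability.} Consider the experiment in which each item instead receives independent $\Poi(\lambda)$ negative and $\Poi(\mu)$ positive reports. With high probability every round has at least $n$ reports. Shuffling them and keeping the first $n$ reproduces the players' reports. The labels are uniformly random, so the law of this list depends only on the \emph{histogram}, which records how many items have $k'$ negative and $k$ positive reports, for $(k',k)\ne(0,0)$. It therefore suffices to compare the histograms.

For the unconditioned catalogs, the entries of the histogram under $H_j$ are independent Poisson variables with means $p_{k'}(\lambda)q_j(k)$, where $q_j(k)=\int p_k\,d\Pi_j$. The Hellinger affinity of $\Poi(x)$ and $\Poi(y)$ is $\exp(-(\sqrt x-\sqrt y)^2/2)$. So the affinity between the two laws of all $t$ histograms is at least $e^{-t\Sigma/2}$, where
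\[
\Sigma=\sum_k\big(\sqrt{q_0(k)}-\sqrt{q_1(k)}\big)^2 .
\]
Truncating $\nu$ at $T$ changes the sequence $(\int p_k\,d\nu)_k$ by at most $1/N\le e^{-Z/2}$ in Euclidean norm. By \eqref{eq:match} and \eqref{eq:cheap},
\[
\sum_k\big(q_0(k)-q_1(k)\big)^2\le a^2(Q+2)^2e^{-Z}\le n^{2+o(1)}e^{-Z}.
\]
By \eqref{eq:floor}, the terms with $k\le3T$ contribute at most $n^{1+3\delta+o(1)}e^{-Z}$ to $\Sigma$. The other terms contribute at most
\[
\sum_{k>3T}|q_0(k)-q_1(k)|\le a(Q+1)\,\PP[\Poi(T)>3T]\le n^2e^{-T}.
\]
Thus $t\Sigma\le N^{-\delta+o(1)}\to0$. The affinity tends to one, so the total variation distance tends to zero. \qed

\subsection*{Proof of Theorem~\ref{thm:known}}

Write $\kl=\kl(\alpha,\theta)$, $v=\alpha/\theta$ and $w=(1-\alpha)/(1-\theta)$, so that $\theta v+(1-\theta)w=1$.

\medskip\noindent\emph{Type I Error.} Follow the sum \eqref{eq:G} as the $N$ reports arrive. By Lemma~\ref{lem:drift}, each report multiplies each existing term by at most $1+1/f$ in conditional expectation. It also adds at most one new term, of size at most $2$. Hence $\EE G\le2Ne^{N/f}$. The assumption on $f$ says that $N/f=o(\ell)$, so Markov's inequality bounds the error by $2\gamma^{\epsilon/2-o(1)}\to0$.

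\medskip\noindent\emph{Type II Error.} On the event in Definition~\ref{def:bias}, the logarithms of the terms of the reported ads sum to at least $\gamma N\kl$. If $A'\le(1-\epsilon)A^\circ$ ads are reported, convexity gives $G\ge A'e^{\gamma N\kl/A'}$. The right side decreases in $A'$ for $A'\le\gamma N\kl$. Therefore
\[
G\ge(1-\epsilon)A^\circ\gamma^{-1/(1-\epsilon)}\ge(1-\epsilon)\,\kl\,N\gamma^{-\epsilon}/\ell>\gamma^{-\epsilon/2}N .
\]

\medskip\noindent\emph{Converse.} Let $r=\lceil\ell/((1+\epsilon/2)\kl)\rceil$, and let the entries of $R$ be i.i.d.\ Bernoulli$(\theta)$. In each round the first engine splits the players into groups of size $r$, with one smaller group if necessary, and gives each group its own fresh item. It serves the other users by any fixed schedule. All unshown items have belief $\theta$, so this engine is greedy and objective for every $f$.

Call an item \emph{unlucky} if its group has size $r$ and at most $\alpha r$ members like it. This happens independently for each of the $(1-o(1))N/r$ full groups, with probability at least
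\[
e^{-(1+o(1))r\,\kl}=\gamma^{(1+o(1))/(1+\epsilon/2)}\gg\gamma .
\]
With high probability there are at least $\lceil\gamma N/r\rceil$ unlucky items, and $\lceil\gamma N/r\rceil\le A$.

The second engine knows $R$. Before the first round it computes the run of the first engine and takes $\lceil\gamma N/r\rceil$ unlucky items as its pool, whenever they exist. It then replays that run to the players. It is $(A,\gamma,\alpha)$-biased on the players, and the reports have exactly the same law. \qed

\subsection*{Proof of Proposition~\ref{prop:name}}

In each round use $M=\lfloor A/(16\gamma t)\rfloor$ fresh candidate items and one fresh item that everybody likes. These fit in the database because $A\le A^*$. Each candidate is an ad independently with probability $8\gamma$, and nobody likes an ad. Given the pool, the engine generates independent recommendations and outcomes as follows. Each candidate is shown and disliked with probability $1/(4M)$. Each candidate that is not an ad is also shown and liked with probability $1/(4M)$. The remaining probability, at least $1/2$, goes to the item that everybody likes.

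With high probability the pool has $(1+o(1))8\gamma Mt\le A$ items and fills a fraction $(2+o(1))\gamma$ of the slots. So the engine is $(A,\gamma,0)$-biased.

Fix the reports, a candidate $i$, and the status of all other candidates. Turning $i$ into an ad multiplies the likelihood of the reports by at most
\[
\Big(1+\frac1{2M}\Big)^n\le e^{O(\gamma N/A)}=\gamma^{-o(1)},
\]
since $A/A^\circ\to\infty$. The posterior probability that $i$ is an ad is therefore at most $\gamma^{1-o(1)}$, uniformly in $i$ and in the reports. \qed

\section{Conclusion}

Advertising can be separated from learning without assuming that honest errors are independent. We found the largest ad-pool for which this is possible, both for anonymous and for known players. Anonymity raises the limit by an unbounded factor, and the additional range is one in which bias can be established without identifying an ad.

The results are asymptotic, and we have not evaluated LaD on data. We have not determined the constant for $\theta>1/2$, for fixed $\gamma$, or for $\gamma$ polynomially small in $n$. When $t$ is a power of $n$, the threshold for anonymous players is exact for balanced engines, but our bounds for objective engines differ by the constant factor $\log N/\log n$.

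\end{document}
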